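# A short proof of posterior concentration for nonparametric Bayesian sequence models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generative models of biological sequences are used as density estimators, so it matters whether, and how quickly, they learn the distribution of the data. Amin, Weinstein and Marks answered this question for the Bayesian embedded autoregressive (BEAR) model: if sequence length has an exponential moment, the posterior concentrates at a polynomial rate. In this article we give a short, elementary proof of their theorem, with the same hypotheses, priors and rate. A single deterministic comparison between the likelihood and the marginal likelihood controls both the numerator and the denominator of the posterior. No tests, covering numbers, projection algorithms or general concentration theorems are needed. The same comparison also gives consistency, with a rate, for untruncated Dirichlet priors and any fully supported prior on the lag.

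## 1 Introduction

Sequencing experiments produce large collections of finite strings, and a basic statistical task is to estimate the distribution they come from. The BEAR model of Amin, Weinstein and Marks [1] does this with a Bayesian mixture of Markov models of every lag. Its main guarantee [1, Theorem 35] is that the posterior concentrates around any subexponential data-generating distribution, at an explicit rate in Hellinger distance.

The proof in [1], the only one we know of, goes through the general theorem of Ghosal, Ghosh and van der Vaart [6], which rests on the existence of exponentially powerful tests. Applying it takes a covering number estimate, a lower bound on the prior mass of Kullback–Leibler neighborhoods, and an upper bound on the prior mass near the boundary of the parameter space. The approximating Markov models are built with a separate projection algorithm.

Here we prove the theorem directly, using the inequalities of Markov, Chebyshev, Minkowski and Young. In Section 2 we recall the model. In Section 3 we summarize the results and explain the argument. The complete proof is in Sections B.1 and B.2, and Section B.3 contains an extension that the proof does not depend on.

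Our setting is that of [1]. The data $X_1,\dots,X_N$ are i.i.d. strings from a distribution $p^*$, the prior is fixed, and $N\to\infty$.

## 2 Bayesian embedded autoregressive models

A Markov model with lag $L$ writes a string one symbol at a time until it emits a stop symbol. Each symbol is drawn from a probability vector $v_k$ indexed by the context $k$, that is, the preceding $L$ symbols. The BEAR model is the hierarchy

$$L\sim\pi,\qquad v_k\sim\mathrm{Dirichlet}(\alpha_k)\ \text{ independently},\qquad X_i\mid X_{i-L:i-1}\sim\mathrm{Categorical}(v_{X_{i-L:i-1}}),$$

where $\alpha_k=f_k(\theta)/h$ is supplied by a parametric autoregressive model $f$ and a scalar $h>0$. As in [1], we assume only that the entries of the $\alpha_k$ are bounded away from zero and infinity. The theorem of [1] concerns a truncated form of this prior, in which an index $m$ selects both a lag $L_m$ and a lower bound $\nu_m$ on the stop probabilities (Condition 1).

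**Related Work** The expected square root of a likelihood ratio is a Hellinger affinity. Using this fact in place of tests, together with a bound on the largest likelihood ratio, is an idea of Walker and Hjort [11]. Bariletto and Walker [2] have recently developed a consistency theory based on such bounds. Sums of square roots of prior masses appear in Barron and Cover [3], and in the rate theorem of Walker, Lijoi and Prünster [12], where they run over a Hellinger cover of the model. Our sum runs over the index $m$ alone, so no cover has to be constructed. Zhang [13] and Kruijer and van der Vaart [9] give related information-theoretic bounds for posteriors.

Our likelihood comparison is a regret bound of a kind familiar from universal coding [8] and portfolio selection [5]. We prove it by shrinking the simplex towards a point, following Blum and Kalai [4]. General links between regret and statistical risk are studied by Grünwald and Mehta [7].

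From [1] we take the idea of copying $p^*$ for $L$ steps and then continuing uniformly (their Lemma 3), and of bounding $\log^2$ by a linear function (their Lemma 31). We replace their projection by ordinary mixing with the uniform distribution. Everything we use from these sources is proved below.

## 3 Density estimation

Call $p^*$ *subexponential* if $\mathbb E e^{t|X|}<\infty$ for some $t>0$, where $|X|$ is the length of $X\sim p^*$. We begin by approximating such distributions.

**Summary of Proposition 2** *There is a lag $L$ Markov model $p_v$, with all transition probabilities at least $\nu$, such that $\mathbb E\log^2(p^*(X)/p_v(X))\le C(\nu+e^{-tL})$.*

A proof is in Section B.1. The bound shows that priors of the required form exist. We then turn to the main result, in which $c_1$ and $c_2$ are the exponents that govern $\nu_m$ and $L_m$.

**Summary of Theorem 4** *For every prior allowed in [1, Theorem 35] and all large $M$, the posterior mass of the Hellinger ball of radius $MN^{-\frac12(1-c_1-c_2)}$ around $p^*$ tends to one in probability.*

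A proof is in Section B.2. To describe it, let $R(v)$ be the likelihood ratio of $p_v$ against $p^*$ and let $Z$ be its prior mean. If the data contain $T$ symbols, then mixing $v$ with any other parameter, with weight $1/(2T)$, loses at most half of the likelihood. This observation gives

$$\pi(m)R(v)/Z\le K_m$$

for every $v$ in the $m$-th model, where $\log K_m$ is of the order of the number of parameters times $\log N$. We use this inequality twice. At one good approximation $v$, it bounds $Z$ from below. At all other $v$, it lets us replace $R(v)$ by $\sqrt{R(v)}$, whose expectation is exponentially small when $p_v$ is far from $p^*$.

The truncation plays no role in this reasoning, and we can remove it.

**Summary of Theorem 5** *With untruncated Dirichlet priors, the posterior is consistent at every subexponential $p^*$, for every fully supported prior on the lag. For a geometric prior, among others, it concentrates at rate $N^{-t/(2(t+\log a))}\sqrt{\log N}$, where $a$ is the alphabet size.*

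A proof is in Section B.3. Here the prior can be chosen without knowing $t$.

## 4 Discussion

The proof consists of one approximation bound, one volume estimate and a short calculation with Bayes' rule. The volume estimate does not care whether $v$ lies on the boundary of the simplex, so small and vanishing transition probabilities need no separate treatment. It also applies when the stop probabilities are unconstrained, a choice that [1, Section H.3.3] recommends on heuristic grounds and that Theorem 5 justifies. Like the original theorem, our results concern fixed hyperparameters and do not cover empirical Bayes estimates of $h$ and $\theta$.

## A Notation

Let $\mathcal B$ be an alphabet with $a\ge2$ letters. Adding the stop symbol gives $\tilde{\mathcal B}=\mathcal B\cup\{\$\}$, of size $q=a+1$. Let $\Delta$ be the $a$-dimensional simplex of probability vectors on $\tilde{\mathcal B}$. Let $S$ be the set of finite words over $\mathcal B$ followed by a stop symbol, which is counted in the length $|x|$.

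Strings are padded on the left with a start symbol $\emptyset$. The possible lag $L$ contexts therefore form the set $\mathcal B_L^o$ of words $\emptyset^{L-l}y$ with $y\in\mathcal B^l$ and $0\le l\le L$. There are at most $2a^L$ of them. For $v\in\Delta^{\mathcal B_L^o}$ and $x\in S$, put

$$p_v(x)=\prod_{i=1}^{|x|}v_{x_{i-L:i-1},\,x_i}.$$

This is a probability distribution on $S$ whenever all stop probabilities are positive. Define

$$\mathcal S(\nu',\nu,L)=\{v\in\Delta^{\mathcal B_L^o}: v_{k,\$}\ge\nu\text{ and }v_{k,b}\ge\nu'\text{ for all }k\text{ and all }b\in\mathcal B\}.$$

Fix numbers $\alpha_{k,b}\in[\alpha_-,\alpha_+]\subset(0,\infty)$ for all $b\in\tilde{\mathcal B}$ and all contexts $k$ of all lags. For $0\le\nu<1$, let $\Pi_{L,\nu}$ be the law on $\mathcal S(0,\nu,L)$ under which the $v_k$ are independent and $v_k$ is $\mathrm{Dirichlet}(\alpha_k)$ conditioned on $v_{k,\$}\ge\nu$.

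The symbols $\mathbb P$ and $\mathbb E$ refer to sampling from $p^*$. The Hellinger distance is given by $d(p,p')^2=\sum_x(\sqrt{p(x)}-\sqrt{p'(x)})^2$. The likelihood ratio is

$$R(v)=\prod_{n=1}^N\frac{p_v(X_n)}{p^*(X_n)}.$$

When $p_v$ is a probability distribution, independence gives

$$\mathbb E\sqrt{R(v)}=\Big(1-\tfrac12d(p_v,p^*)^2\Big)^N\le e^{-Nd(p_v,p^*)^2/2}.\tag{1}$$

For a prior $\Pi$ that is a mixture of the laws $\Pi_{L,\nu}$, we have $Z=\int R\,d\Pi\in(0,\infty)$ almost surely, and the posterior is $\Pi(A\mid X_{1:N})=Z^{-1}\int_AR\,d\Pi$.

We write $x_m\lesssim y_m$ if $x_m\le Cy_m$ for some constant $C$ and all large $m$, and $x_m\asymp y_m$ if this holds in both directions. Constants may depend on $p^*$, $t$ and the prior, but never on $N$ or $M$.

## B Bayesian consistency

The quality of approximation to $p^*$ is measured by

$$\xi(\nu,L)=\inf_{v\in\mathcal S(\nu,\nu,L)}\mathbb E\log^2\frac{p^*(X)}{p_v(X)}.$$

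The following is Condition 29 of [1], with $\kappa$ standing for the quantity called $1-\delta$ there.

**Condition 1.** *The monotone sequences $\nu_m\in(0,1)$ and $L_m\in\{1,2,\dots\}$, and the distribution $\pi$ on the positive integers, satisfy*

$$\log\frac1{\nu_m}\asymp m^{c_1},\qquad a^{L_m}\asymp m^{c_2},\qquad\xi(\nu_m,L_m)\lesssim m^{-c_3},\qquad\log\frac1{\pi(m)}\asymp m^\omega,$$

*where $c_1,c_2,c_3>0$ and*

$$s:=c_1+c_2<1,\qquad\kappa:=\frac{2(1-s)}{c_3}<1,\qquad s<\omega\le\frac s\kappa.$$

*The prior $\Pi$ draws $m$ from $\pi$ and then $v$ from $\Pi_m:=\Pi_{L_m,\nu_m}$.*

### B.1 Approximation by Markov models

**Proposition 2.** *Suppose $\mathbb Ee^{t|X|}<\infty$ for some $t>0$. There is a constant $C$ such that, for all $L\ge1$ and $0<\nu\le1/q$,*

$$\xi(\nu,L)\le C(\nu+e^{-tL}).$$

*Consequently, the first two relations in Condition 1 imply the third with $c_3=c_2t/\log a$, and priors satisfying Condition 1 exist.*

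*Proof.* For a word $y$ over $\mathcal B$, let $u_y\in\Delta$ be the law under $p^*$ of the next symbol, given that the string begins with $y$. If that event has probability zero, choose $u_y$ arbitrarily. Define $v\in\mathcal S(\nu,\nu,L)$ by

$$v_{k,b}=\begin{cases}(1-q\nu)u_{y,b}+\nu&\text{if }k=\emptyset^{L-l}y\text{ with }y\in\mathcal B^l,\ l<L,\\ 1/q&\text{if }k\in\mathcal B^L.\end{cases}\tag{2}$$

At position $i$, where $p^*$ uses the vector $u=u_{X_{1:i-1}}$, the model $p_v$ thus uses the vector

$$w_b=(1-\lambda_i)u_b+\lambda_i/q,\qquad\lambda_i=\begin{cases}q\nu&i\le L,\\1&i>L.\end{cases}$$

In both cases $w_b\ge u_b/q$. On $[1/q,\infty)$ the function $\log^2z$ has bounded derivative and vanishes at $1$, so $\log^2z\le C_q|z-1|$ there. Hence

$$\sum_{b:\,u_b>0}u_b\log^2\frac{w_b}{u_b}\le C_q\sum_b|w_b-u_b|\le2C_q\lambda_i.$$

Write $\log(p^*(X)/p_v(X))=\sum_{i\ge1}\zeta_i$, where $\zeta_i$ is the log ratio of the two transition probabilities at position $i$, and $\zeta_i=0$ for $i>|X|$. Conditioning on the first $i-1$ symbols gives

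$$\mathbb E\zeta_i^2\le2C_q\lambda_i\,\mathbb P(|X|\ge i)\le2C_q\lambda_ie^{-ti}\,\mathbb Ee^{t|X|}.$$

By Minkowski's inequality,

$$\xi(\nu,L)^{1/2}\le C'\sum_{i\ge1}\sqrt{\lambda_i}\,e^{-ti/2}\le C''\big(\sqrt\nu+e^{-tL/2}\big),$$

which is the stated bound.

Under the first two relations of Condition 1, $\nu_m$ decays faster than every power of $m$ and $e^{-tL_m}\asymp m^{-c_2t/\log a}$. This gives the claimed $c_3$. To obtain a prior, take $c_2=1/2$, and take $c_1<1/2$ so close to $1/2$ that $\kappa<1$. Then put $\omega=s/\kappa$, $\nu_m=e^{-m^{c_1}}/q$, $L_m=\lceil c_2\log_a(m+1)\rceil$ and $\pi(m)\propto e^{-m^\omega}$. □

Since $a<q$, this also covers the exponent $c_3=c_2t/\log q$ of [1, Proposition 32].

### B.2 Concentration of the posterior

The next lemma is deterministic, and holds for parameters on the boundary as well as in the interior.

**Lemma 3.** *Fix $\bar\nu\in[0,1)$. There is a constant $C$, depending only on $a$, $\alpha_\pm$ and $\bar\nu$, with the following property. Let $x_1,\dots,x_N\in S$ have total length at most $T$, and suppose their symbols are preceded by $D$ distinct lag $L$ contexts. Then for all $0\le\nu\le\bar\nu$ and $v\in\mathcal S(0,\nu,L)$,*

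$$\prod_np_v(x_n)\le(2T)^{CD}\int\prod_np_w(x_n)\,\Pi_{L,\nu}(dw).$$

*Proof.* Fix a closed ball $G$ of positive radius in the interior of $\Delta$, on which the stop coordinate is at least $\bar\nu$. All coordinates on $G$ are at least some $g>0$. Put $\lambda=1/(2T)$ and

$$U_k=(1-\lambda)v_k+\lambda G\subset\Delta.$$

The volume of $U_k$ is $\lambda^a\operatorname{vol}(G)$. Each of its points $z$ has stop coordinate at least $\nu$ and all coordinates at least $g\lambda$. Conditioning only increases the Dirichlet density at such a point, so the prior density of $w_k$ at $z$ is at least

$$\frac{\Gamma(\sum_b\alpha_{k,b})}{\prod_b\Gamma(\alpha_{k,b})}\prod_bz_b^{\alpha_{k,b}-1}\ge c\,(g\lambda)^{q\alpha_+},$$

where $c>0$ is the minimum of the ratio of Gamma functions over $[\alpha_-,\alpha_+]^q$. As $\lambda\le1/2$, it follows that $\Pi_{L,\nu}(w_k\in U_k)\ge\lambda^{C-1}$ for a suitable $C$.

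By independence, with prior probability at least $\lambda^{(C-1)D}$ we have $w_k\in U_k$ for all $D$ observed contexts. On this event $w_{k,b}\ge(1-\lambda)v_{k,b}$ for every observed transition, and so

$$\prod_np_w(x_n)\ge(1-\lambda)^T\prod_np_v(x_n)\ge\frac12\prod_np_v(x_n).$$

Integrate over this event and use $1/2\ge\lambda^D$. □

We now prove Theorem 35 of [1], with explicit error bounds.

**Theorem 4.** *Let $p^*$ be subexponential. Priors satisfying Condition 1 exist. For every such prior and every sufficiently large $M$, with probability $1-O(1/N)$,*

$$\Pi\Big(d(p_v,p^*)\ge MN^{-\frac12(1-s)}\ \Big|\ X_{1:N}\Big)\le e^{-N^s},\qquad s=c_1+c_2.$$

*In particular, the posterior mass of the Hellinger ball of radius $MN^{-\frac12(1-(c_1+c_2))}$ around $p^*$ tends to one in probability.*

*Proof.* Existence is part of Proposition 2. Fix a prior satisfying Condition 1 and let $N$ be large.

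By Markov's inequality, $\sum_n|X_n|\le N^2$ with probability at least $1-\mathbb E|X|/N$. On this event, apply Lemma 3 with $T=N^2$, $\bar\nu=\max_m\nu_m<1$ and $D\le2a^{L_m}$. Since $Z\ge\pi(m)\int R\,d\Pi_m$, there is a constant $C_0$ such that

$$\frac{\pi(m)R(v)}Z\le K_m:=N^{C_0m^{c_2}}\qquad\text{for all }m\text{ and all }v\in\mathcal S(0,\nu_m,L_m).\tag{3}$$

*The denominator.* Let $j=\lceil N^\kappa\rceil$, so that $j^{-c_3}\le N^{2s-2}$. By Condition 1 there is a nonrandom $v\in\mathcal S(\nu_j,\nu_j,L_j)$ with

$$\mathbb E\log^2\frac{p^*(X)}{p_v(X)}\le C_1^2N^{2s-2}.$$

Then $-\log R(v)$ has mean at most $C_1N^s$ and variance at most $C_1^2N^{2s-1}$. By Chebyshev's inequality, $R(v)\ge e^{-2C_1N^s}$ with probability at least $1-1/N$. Also, because $\kappa c_2<\kappa\omega\le s$,

$$\log\frac{K_j}{\pi(j)}\lesssim N^{\kappa c_2}\log N+N^{\kappa\omega}\lesssim N^s.$$

Therefore (3) gives, for some constant $C_2$,

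$$Z\ge\pi(j)R(v)/K_j\ge e^{-C_2N^s}.\tag{4}$$

*The numerator.* Let $A$ be the set of parameters with $d(p_v,p^*)\ge MN^{-(1-s)/2}$. If $0\le z\le K$ then $z\le\sqrt{Kz}$. Applying this to (3),

$$\Pi(A\mid X_{1:N})=\sum_m\int_A\frac{\pi(m)R}Z\,d\Pi_m\le\frac W{\sqrt Z},\qquad W:=\sum_m\sqrt{\pi(m)K_m}\int_A\sqrt R\,d\Pi_m.\tag{5}$$

By (1) and Tonelli's theorem,

$$\mathbb EW\le e^{-M^2N^s/2}\sum_m\sqrt{\pi(m)K_m}.$$

Choose $c,C_3>0$ with $\pi(m)\le C_3e^{-2cm^\omega}$ for all $m$. Since $\omega>c_2$, Young's inequality gives

$$\log K_m=C_0m^{c_2}\log N\le cm^\omega+C_4(\log N)^{\omega/(\omega-c_2)}.$$

The series $\sum_me^{-cm^\omega/2}$ converges and every power of $\log N$ is $o(N^s)$, so $\sum_m\sqrt{\pi(m)K_m}\le e^{N^s}$ for large $N$. By Markov's inequality, with probability at least $1-1/N$,

$$W\le Ne^{(1-M^2/2)N^s}.\tag{6}$$

With probability at least $1-(\mathbb E|X|+2)/N$, the bounds (4), (5) and (6) all hold, and then

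$$\Pi(A\mid X_{1:N})\le N\exp\Big(\tfrac12(C_2+2-M^2)N^s\Big).$$

For $M^2\ge C_2+6$ and large $N$, this is at most $e^{-N^s}$. □

### B.3 Priors used in practice

We finish with the untruncated model of Section 2. The additional observation is that a sample from a subexponential distribution has few distinct prefixes, which bounds $D$ in Lemma 3 for all lags at once. Treating a finite head and a rare tail separately in this way is common in coding over countable alphabets [10].

**Theorem 5.** *Suppose $\mathbb Ee^{t|X|}<\infty$ for some $t>0$. Let $\Pi$ draw $L$ from $\pi$ and then $v$ from $\Pi_{L,0}$, where $\pi(L)>0$ for all $L\ge1$. Put $\gamma=\log a/(t+\log a)$ and*

$$\epsilon_N^2=N^{\gamma-1}\log N+\min_{L\ge1}\Big\{e^{-tL}+\frac1N\log\frac1{\pi(L)}\Big\}.$$

*Then $\epsilon_N\to0$, and for all large $M$, $\Pi(d(p_v,p^*)\ge M\epsilon_N\mid X_{1:N})\to0$ in probability. If $\log(1/\pi(L))\lesssim La^L$, then $\epsilon_N^2\asymp N^{-t/(t+\log a)}\log N$.*

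*Proof.* The minimum exists because $\pi(L)\to0$. For each $L$ we have $\limsup_N\epsilon_N^2\le e^{-tL}$, so $\epsilon_N\to0$. Let $\ell=\lceil\log N/(t+\log a)\rceil$, so that $a^\ell\le aN^\gamma$ and $Ne^{-t\ell}\le N^\gamma$. Taking $L=\ell$ in the minimum proves the last assertion.

Put $Y_L=\sum_n(|X_n|-L)_+$. Since $z_+^2\le2t^{-2}e^{tz}$ and lengths are integers, the mean and variance of $Y_L$ are both at most $CNe^{-tL}$, with $C$ independent of $L$. Chebyshev's inequality gives, for each $L$,

$$\mathbb P\big(Y_L>2CNe^{-tL}+N^\gamma\big)\le N^{-\gamma}.\tag{7}$$

Whatever the lag, the context of a symbol is determined by the prefix before it. Positions $i\le\ell$ contribute at most $a^\ell$ distinct prefixes, and later positions contribute at most $Y_\ell$. So, with probability tending to one, $\sum_n|X_n|\le N^2$ and $D\lesssim N^\gamma$ uniformly over lags. On this event Lemma 3 gives

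$$R(v)\le KZ_L\qquad\text{for all }L\text{ and all }v\in\mathcal S(0,0,L),\tag{8}$$

where $Z_L=\int R\,d\Pi_{L,0}$ and $K=\exp(C'N^\gamma\log N)$.

*The denominator.* Let $L$ attain the minimum in $\epsilon_N^2$, and define $v$ by (2) with $\nu=0$. Then $p_v(x)\ge p^*(x)q^{-(|x|-L)_+}$ for all $x$. By (7) and (8), with probability tending to one,

$$Z\ge\pi(L)Z_L\ge\pi(L)q^{-Y_L}/K\ge e^{-C''N\epsilon_N^2}.$$

*The numerator.* Construction (2), with $\nu=0$ and lag $N^2$, can be applied to any distribution on $S$, and it reproduces that distribution on all strings of length at most $N^2$. Thus on the event of (8), $R(v)\le KZ_{N^2}$ for $\Pi$-almost every $v$, of any lag. Since $\mathbb EZ_{N^2}\le1$, we have $Z_{N^2}\le N$ with probability at least $1-1/N$, and then $R\le\sqrt{KNR}$.

Let $A=\{v:d(p_v,p^*)\ge M\epsilon_N\}$. By (1) and Markov's inequality, $\int_A\sqrt R\,d\Pi\le Ne^{-M^2N\epsilon_N^2/2}$ with probability at least $1-1/N$. Combining these bounds, with probability tending to one,

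$$\Pi(A\mid X_{1:N})\le K^{1/2}N^{3/2}\exp\big((C''-M^2/2)N\epsilon_N^2\big).$$

As $\log K+\log N\lesssim N\epsilon_N^2$ and $N\epsilon_N^2\to\infty$, the right side tends to zero for large $M$. □
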